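# One Outlier Can Destroy Convergence of the Iterates in Infinite-Dimensional Entropic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doan, Bose, Nguyen and Beck studied the convergence of mirror descent iterates in finite dimension, and expected weak convergence in infinite dimension. We show that it fails for the infinite-dimensional version of their own example, entropic mirror descent for robust regression over the simplex. For every starting point with positive coordinates and all non-summable positive step sizes, we construct an instance with a single outlier whose iterates stay in a norm-compact set, while their first coordinate does not converge.

Two positive results, both for square-summable but non-summable step sizes, delimit the example. In a class of separable kernels that includes the Euclidean, Shannon and Tsallis kernels, weak convergence is guaranteed exactly when the kernel has a finite derivative at zero. If some probability vector at finite divergence from the starting point fits the data exactly, the entropic iterates converge in norm.

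## I. Introduction

Mirror descent (MD), due to Nemirovski and Yudin [1], replaces the squared distance in the projected subgradient method by the Bregman divergence of a convex function, called the kernel. Its best-known instance uses the negative entropy on the simplex [2].

Most analyses of MD bound the function value. Doan, Bose, Nguyen and Beck [3] treat the iterates, for centralized and distributed MD in finite dimension with square-summable but non-summable step sizes. They illustrate their theorems with entropic MD for robust regression. In [3, Remark 1] they suggest that the centralized argument should give weak convergence in infinite dimension, and their conclusion lists Hilbert and Banach spaces as open directions.

For the Euclidean kernel, weak convergence does hold [4]. For other kernels it is known under additional conditions, such as weak sequential continuity of the gradient [5]. Rates for the function value of entropic MD over measures appear in [6], [7]. In the negative direction, Bolte and Pauwels [8] and Li and Wei [9] design finite-dimensional kernels for which the iterates do not converge. Pauwels [10] studies the continuity property of the divergence on which proofs such as that of [3] rely. These obstructions do not affect the Shannon entropy on a finite simplex. We know of no earlier counterexample for it in the infinite-dimensional setting.

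Our main contribution is such a counterexample (Theorem 1). It works for every kernel in the class (1) below whose derivative diverges at zero. Finitely many coordinates of the iterates can be made to accumulate on any prescribed compact connected subset of an open simplex, and we determine how much initial divergence this requires. Theorem 2 shows that the remaining kernels in the class give weak convergence, also in the distributed setting under the convexity assumption of [3]. Theorem 3 shows that the entropic example needs its outlier.

The example rests on the known discontinuity of relative entropy on countable alphabets [11]. A fixed amount of divergence is passed from one coordinate of tiny mass to the next. Hundal [12] uses a similar escape to infinity to defeat norm convergence in Euclidean geometry, where weak convergence survives. As in [8], we build the trajectory first and then fit a convex function to it.

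One difference from [3] is unavoidable. The positive cone of $\ell^2$ has empty interior, so the entropy has no open domain there, and we take its gradient coordinatewise.

## II. Centralized Mirror Descent

Let $\|\cdot\|$ be the norm of $\ell^2$, and let
$$\mathbb X=\Big\{x\in\ell^2: x^i\ge0,\ \sum_i x^i\le1\Big\}$$
be the closure of the probability simplex. This set is weakly compact, and weak convergence in it means coordinatewise convergence. We call $\sum_i x^i$ the *mass* of $x$.

We consider separable kernels generated by a function $\phi\in C[0,1]\cap C^3(0,1]$ that satisfies
$$\phi''(t)\ge\mu>0,\qquad -\kappa\,\phi''(t)\le t\,\phi'''(t)\le0 \tag{1}$$
for some $\kappa\ge0$. Call $\phi$ *steep* if $\phi'(0+)=-\infty$. The family $\phi''(t)=t^{-\kappa}$, $0\le\kappa<2$, contains the Euclidean ($\kappa=0$), Shannon ($\kappa=1$) and Tsallis ($1<\kappa<2$) kernels. Its steep members are those with $\kappa\geq1$. Put
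$$d(s,t)=\phi(s)-\phi(t)-\phi'(t)(s-t),\qquad D(x,y)=\sum_i d(x^i,y^i)\in[0,\infty],$$
with $d(s,0)$ defined as a limit. We use $D$ for finite vectors too.

For a convex $L$-Lipschitz function $f$ on $\ell^2$, with $\nabla f$ denoting a subgradient, MD is the iteration
$$x_{k+1}=\arg\min_{x\in\mathbb X}\{\alpha_k\langle\nabla f(x_k),x\rangle+D(x,x_k)\}. \tag{2}$$
The minimizer exists and is unique, by weak lower semicontinuity and strict convexity. For $\phi(t)=t\log t$, minimizing over probability vectors instead gives the entropic update used in [3]:
$$x_{k+1}^i=\frac{x_k^i\exp(-\alpha_k[\nabla f(x_k)]^i)}{\sum_j x_k^j\exp(-\alpha_k[\nabla f(x_k)]^j)}. \tag{3}$$

The basic inequalities of [3] remain valid. For (2) and any $u\in\mathbb X$ with $D(u,x_k)<\infty$,
$$D(u,x_{k+1})\le D(u,x_k)-\alpha_k[f(x_k)-f(u)]+\frac{\alpha_k^2L^2}{2\mu},\qquad \|x_{k+1}-x_k\|\le\frac{\alpha_kL}{\mu}. \tag{4}$$
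To see this, differentiate the objective of (2) at $x_{k+1}$ in the direction of $u$. Monotone convergence of the difference quotients gives
$$D(u,x_{k+1})+D(x_{k+1},x_k)\le D(u,x_k)+\alpha_k\langle\nabla f(x_k),u-x_{k+1}\rangle .$$
Now use $D(x,y)\ge\frac\mu2\|x-y\|^2$, taking $u=x_k$ for the second inequality. For (3) and a probability vector $u$, the first inequality holds with $\mu=1$ by Hoeffding's lemma.

A *robust regression instance* is an objective
$$f(x)=\sum_{n=0}^\infty|\langle g_n,x\rangle-h_n|,\qquad L:=\sum_n\|g_n\|<\infty,\quad \sum_n|h_n|<\infty. \tag{5}$$

Fix $m\ge2$ and a starting point $x_0\in\mathbb X$ with positive coordinates. Let $Px=(x^1,\dots,x^m)$ and $z=Px_0$, and let $\Sigma$ be the open simplex of positive vectors in $\mathbb R^m$ with the same mass as $z$. For compact $S\subset\Sigma$, define
$$E_S=\max\Big\{0,\ \max_{u,v\in S}\,[D(u,v)-D(u,z)]\Big\}.$$

**Theorem 1.** *Suppose*

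- *$\phi$ satisfies (1) and is steep,*
- *the step sizes are positive and $\sum_k\alpha_k=\infty$,*
- *$S\subset\Sigma$ is nonempty, compact and connected, and $\varepsilon>0$.*

*Then there is an instance (5) with $L\le\varepsilon$, differentiable at every iterate of (2), with the following properties.*

*(a) Some minimizer $x^\circ$ of $f$ over $\mathbb X$ has the mass of $x_0$ and satisfies $\langle g_n,x^\circ\rangle=h_n$ for all $n$ but one.*

*(b) The iterates are relatively compact in $\ell^1$. Their cluster points minimize $f$ over $\mathbb X$, and $P$ maps the set of cluster points onto $S$.*

*(c) If $u$ is $x^\circ$ or a cluster point, then $D(u,x_0)\le D(Pu,z)+E_S+4\varepsilon$.*

*If $\phi(t)=t\log t$ and $x_0$ has mass one, the same statement holds for the update (3).*

For example, if $x_0^1=x_0^2=0.45$, the first coordinate can be made to have lower limit $0.01$ and upper limit $0.89$.

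The proof uses a few scalar facts. Let $\omega(t)=d(0,t)=\int_0^ts\,\phi''(s)\,ds$. Since $\phi$ is convex and continuous at zero, $t\phi'(t)\to0$ and $\omega(t)\to0$ as $t\downarrow0$. The definitions and the monotonicity of $\phi''$ give
$$\begin{gathered}d(y,a)-d(y,p)=y\,[\phi'(p)-\phi'(a)]+\omega(a)-\omega(p),\qquad t^2\phi''(t)\le2\omega(t),\\ d(s,t)\le(s-t)[\phi'(s)-\phi'(t)],\qquad d(s,t)\le\omega(t)\ \text{ for } s\le t.\end{gathered} \tag{6}$$

The *mirror segment* from $t>0$ to $s>0$ is defined by $\phi'(\xi(\tau))=(1-\tau)\phi'(t)+\tau\phi'(s)$ for $0\le\tau\le1$. It is monotone, and it is convex because $\phi'$ is concave. We have $\xi'=(s-t)\phi''(\zeta)/\phi''(\xi)$ for some $\zeta$ between $s$ and $t$. With $R=\max\{s/t,t/s\}$, condition (1) yields
$$|\xi(\tau)-t-\tau(s-t)|\le\tau|s-t|(R^\kappa-1),\qquad \xi(\tau)-t\ge2^{-\kappa}\tau t\ \text{ if } s\ge2t. \tag{7}$$
The second bound uses convexity and $\xi'(0)\ge t\phi''(2t)/\phi''(t)$.

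### A. Proof of Theorem 1

We first construct points $p_0=x_0,p_1,p_2,\dots$ with positive coordinates and equal mass, each differing from the previous one in finitely many coordinates. Let $\Gamma_n$ be the arc from $p_n$ to $p_{n+1}$ whose coordinates are mirror segments. It lies coordinatewise below its chord, hence in $\mathbb X$. Put
$$q_n^i=\phi'(p_{n+1}^i)-\phi'(p_n^i),\qquad \ell_n(x)=\langle q_n,x-p_{n+1}\rangle .$$
For certain numbers $\rho_n>0$, we will obtain
$$\begin{aligned}&\ell_n\le-2\ \text{ on }\Gamma_l\ (l<n),&&\ell_n<0\ \text{ on }\Gamma_n\setminus\{p_{n+1}\},\\ &\ell_n\ge0\ \text{ on }\Gamma_{n+1},&&\ell_n\ge\rho_n/2\ \text{ on }\Gamma_l\ (l\ge n+2).\end{aligned} \tag{8}$$
Thus $\ell_n$ separates the past of the path from its future. We then find a common zero $x^\circ$ of the $\ell_n$, and build an instance on which MD follows the path.

• *A path for the first $m$ coordinates.* There is a $1$-Lipschitz curve $\gamma:[0,\infty)\to\Sigma$ that stays in a compact subset of $\Sigma$, starts at $z$, has limit set $S$, and satisfies
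$$D(\gamma(t),\gamma(s))\le D(\gamma(t),z)+E_S+\varepsilon\qquad(s\le t). \tag{9}$$

Indeed, by steepness and [13, Theorem 26.5], the gradient of $\sum_i\phi(\theta^i)$ relative to $\Sigma$ is a diffeomorphism onto a vector space. Join $z$ to a point $v\in S$ by the preimage of a line segment. For each $u$, the function $D(u,\cdot)$ is convex along this arc in the parameter of that segment. It is therefore at most $\max\{D(u,z),D(u,v)\}$ on the arc. If $u$ lies on the arc, it is at most $D(u,z)$ between $z$ and $u$.

Since $S$ is connected, we can continue from $v$ along polygons whose vertices lie in $S$ and form finer and finer nets of $S$, with edge lengths tending to zero. If all edges are short enough, uniform continuity gives (9).

Fix a compact convex set $\Theta\subset\Sigma$ that has nonempty relative interior and contains $\gamma$. Put $E=E_S+3\varepsilon$ and $M=E+\varepsilon+\max_{\Theta\times\Theta}D$. For a small $\delta>0$, let
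$$\delta_n=\frac{\delta}{n+1},\qquad\rho_n=\delta_n^{3/2},\qquad\eta_n=4^{-n}\delta^2,\qquad\theta_n=\gamma\Big(\sum_{l<n}\delta_l\Big).$$
The sequence $\theta_n$ has cluster set $S$. The affine functions $H_n(\theta)=E+D(\theta,z)-D(\theta,\theta_n)$ satisfy
$$|H_n|\le M-\varepsilon\ \text{ on }\Theta,\qquad H_n\ge2\varepsilon\ \text{ on } S\cup\{\theta_l:l\ge n\}. \tag{10}$$

Below, $C$ and the constants in $O(\cdot)$ depend only on $\phi,x_0,\Theta,\varepsilon,M$. We take $\delta$ small in terms of these data. In particular, $\phi'<0$ on $(0,\delta^2]$. Note that $\sum_{j\ge n-1}\eta_j\le C\delta_n^2$.

• *The points $p_n$.* We will select distinct indices $i_0,i_1,\ldots>m+1$, called *storage coordinates*. Write $x[j]=x^{i_j}$ and $a_j=x_0[j]$. For $\theta\in\Theta$ and reals $|y_j|\le\eta_j$, let $[\theta;y]$ be the vector $x$ with
$$Px=\theta,\qquad x[j]=y_j,\qquad x^{m+1}=x_0^{m+1}+\sum_j(a_j-y_j),$$
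and all other coordinates as in $x_0$. It has the mass of $x_0$.

We will also select numbers $0<b_j<c_j$, with $b_0=a_0$, and affine functions $w_j$ on $\Theta$. The points are
$$p_n=[\theta_n;\ w_0(\theta_n),\dots,w_{n-2}(\theta_n),\ c_{n-1},\ b_n,\ a_{n+1},a_{n+2},\dots],$$
where entries with negative index are omitted. So a storage coordinate drops to $b_j$, rises to $c_j$, and afterwards follows $w_j$. Put
$$Y_j=\phi'(c_j)-\phi'(b_j),\qquad Z_0=Y_0,\qquad Z_j=\phi'(a_j)-\phi'(b_j)\ \ (j\ge1),\qquad r_j=M/Z_j.$$
The selection will ensure that
$$\begin{gathered}c_jY_j=\rho_j,\qquad Y_j\le Z_j\le2Y_j,\qquad r_j\le a_j\ \text{ if } j\ge1,\\ \max\{a_j,\ r_j,\ \omega(a_j),\ \omega(r_j),\ r_j|\phi'(c_j)|\}\le\eta_j,\end{gathered} \tag{11}$$
$$|Z_jw_j-H_j|\le\varepsilon\ \text{ on }\Theta. \tag{12}$$

These conditions and (10) give $|w_j|\le r_j$ on $\Theta$. Since $w_j$ is affine, it is then $Cr_j$-Lipschitz. Hence, for $l\ge j$,
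$$w_j(\theta_l)\ge\varepsilon r_j/M\ge2c_j,\qquad |w_j(\theta_{l+1})-w_j(\theta_l)|\le C\delta_lr_j. \tag{13}$$

To start, take $i_0$ large and let $c_0>a_0$ solve $c_0[\phi'(c_0)-\phi'(a_0)]=\rho_0$. By steepness this solution exists, and it tends to zero as $i_0\to\infty$. Since $r_0=Mc_0/\rho_0$, (11) holds for $j=0$ once $i_0$ is large. Put $w_0=E/Z_0$, which satisfies (12). Next fix $i_1,i_2,\dots$ with $a_j\le\eta_j$ and $\omega(a_j)\le\eta_j$.

Let $n\ge1$, and suppose $b_j,c_j,w_j$ have been selected for $j<n$. By steepness, each $c_n$ determines $b_n$ through $c_nY_n=\rho_n$, and hence determines $p_n$. We take $c_n$ small enough to meet three requirements.

First, (11) must hold for $j=n$. This is possible because $c_nZ_n\to\rho_n$ and $c_n\phi'(c_n)\to0$ as $c_n\to0$.

Second, we require
$$\ell_{n-1}(x)\le-2\quad\text{for all }x\in\mathbb X\text{ with }x[n]=a_n. \tag{14}$$
This is possible because storage coordinate $n$ contributes $-Z_n(a_n-b_n)\to-\infty$, while the finitely many other nonzero entries of $q_{n-1}$ stay bounded.

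Third, consider the mirror segments $\xi$ from $c_{n-1}$ to $w_{n-1}(\theta_{n+1})$ and $\tilde\xi$ from $b_n$ to $c_n$. Put $U_{n-1}=Y_{n-1}(\xi-c_{n-1})$ and $V_n=Z_n(\tilde\xi-b_n)$. We require
$$U_{n-1}(\tau)-V_n(\tau)\ge2^{-\kappa-1}\rho_{n-1}\tau\qquad(0\le\tau\le1). \tag{15}$$
By (7), $U_{n-1}(\tau)\ge2^{-\kappa}\rho_{n-1}\tau$, so it suffices to have $V_n\le U_{n-1}/2$. Since $U_{n-1}(1)\ge\varepsilon/2-\rho_{n-1}>4\rho_n$, there is $\tau_0\in(0,1)$, independent of $c_n$, with $U_{n-1}(\tau_0)\ge4\rho_n$. On $[\tau_0,1]$ we have $V_n\le Z_nc_n\le2\rho_n\le U_{n-1}/2$. On $[0,\tau_0]$, convexity gives $V_n(\tau)\le\tau V_n(\tau_0)/\tau_0$. With $t=\tilde\xi(\tau_0)$,
$$V_n(\tau_0)\le2Y_nt=\frac{2t\,[\phi'(c_n)-\phi'(t)]}{1-\tau_0}\le\frac{2\omega(c_n)}{1-\tau_0}\to0\quad\text{as }c_n\to0 .$$
So (15) holds for small $c_n$. It remains to define $w_n$.

• *Estimates along the path, and the definition of $w_n$.* Consider the step from $p_l$ to $p_{l+1}$, where $l<n$. Call the coordinates $1,\dots,m+1$ and the storage coordinates $j\le l-2$ *slow* in this step. By (11) and (13), each of them changes by a factor $1+O(\delta_l)$, and the first $m+1$ are bounded below by $1/C$.

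For a slow storage coordinate, (6) and (13) give
$$r_j|q_l[j]|\le C\delta_lr_j^2\phi''(\varepsilon r_j/M)\le C\delta_l\eta_j.$$
Also $r_{l-1}|q_l[l-1]|\le r_{l-1}|\phi'(c_{l-1})|\le\eta_{l-1}$. Therefore
$$\sum_{i\le m+1}|q_l^i|+\sum_{j\le l-1}r_j|q_l[j]|\le C\delta_l. \tag{16}$$
By (6), the slow coordinates contribute $O(\delta_l^2)$ to $D(p_{l+1},p_l)$. The storage coordinates $l-1$, $l$ and $l+1$ contribute at most $\eta_{l-1}$, $\rho_l$ and $\eta_{l+1}$. Thus
$$D(p_{l+1},p_l)\le\rho_l+C\delta_l^2\le2\rho_l. \tag{17}$$

Let $\Lambda_n=\sum_{l<n}\ell_l$. The three-point identity gives
$$\Lambda_n(x)=\sum_i\big[d(x^i,x_0^i)-d(x^i,p_n^i)\big]-\sum_{l<n}D(p_{l+1},p_l).$$
We read each bracket as the affine expression in (6), which makes sense for any real $x^i$. Take $x=[\theta;y]$ with $y_0=w_0$ and $|y_j|\le r_j$ for $j<n$. Using (11), and $p_n[j]\in[c_j,r_j]$ for $j<n$, we find the following contributions to the first sum.

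- The first $m$ coordinates give $D(\theta,z)-D(\theta,\theta_n)$.
- Coordinate $m+1$ gives $O(\delta^2)$.
- Storage coordinate $0$ gives $w_0Y_0+O(\eta_0)=E+O(\eta_0)$.
- Storage coordinate $j$ gives $O(\eta_j)$ for $0<j<n$.
- Storage coordinate $n$ gives $-Z_ny_n+O(\eta_n)$.

All other brackets vanish. With (17), we obtain
$$\Lambda_n([\theta;y])=H_n(\theta)-Z_ny_n+O(\delta^{3/2}). \tag{18}$$
Now define the affine function $w_n$ by
$$Z_nw_n(\theta)=\Lambda_n\big([\theta;w_0(\theta),\dots,w_{n-1}(\theta),0,0,\dots]\big)-\sum_{l<n}\rho_l .$$
The constant in (18) depends on neither $n$ nor $\delta$. So (12) holds for $j=n$ when $\delta$ is small, and the induction is complete.

• *Proof of (8).* The first inequality follows from (14). The second holds because, before the endpoint of $\Gamma_n$, every moving coordinate contributes a negative term to $\ell_n$.

For the third, take the point of $\Gamma_{n+1}$ with parameter $\tau$. By (7) and (16), the coordinates that are slow in step $n+1$ contribute at least $-C\tau\delta_n^2$ to $\ell_n$. Storage coordinates $n$ and $n+1$ contribute $U_n(\tau)-V_{n+1}(\tau)$, and no other coordinate contributes. By (15),
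$$\ell_n\ge\tau\,(2^{-\kappa-1}\rho_n-C\delta_n^2)\ge0.$$

For the fourth, put $W(\theta)=[\theta;w_0(\theta),w_1(\theta),\dots]$. In $\Lambda_n$, the coefficient of $x[n]$ is $-Z_n$, the coefficients of later storage coordinates are zero, and the coefficient of $x^{m+1}$ is bounded. The definition of $w_n$ therefore gives $\Lambda_n(W(\theta))=\sum_{l<n}\rho_l+O(\delta_n^2)$. Hence
$$\ell_n(W(\theta))=\rho_n+O(\delta_n^2)\qquad(\theta\in\Theta). \tag{19}$$

Let $x\in\Gamma_l$ have parameter $\tau$, where $l\ge n+2$, and put $\theta=(1-\tau)\theta_l+\tau\theta_{l+1}$. By (7), (11) and (13),
$$|x^i-W(\theta)^i|\le C\delta_l^2\quad(i\le m+1),\qquad |x[j]-w_j(\theta)|\le C\delta_l^2r_j\quad(j\le l-2).$$
These bounds cover the support of $q_n$, except for storage coordinate $n+1$ when $l=n+2$. In that case $x[n+1]\le w_{n+1}(\theta)$, because a mirror segment lies below its chord and $c_{n+1}\le w_{n+1}(\theta_l)$. This discrepancy only increases $\ell_n$, since $q_n[n+1]<0$. Using (16), $Y_nr_n\le M$, $Z_{n+1}r_{n+1}=M$ and (19), we conclude that $\ell_n(x)\ge\rho_n-C\delta_n^2\ge\rho_n/2$.

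• *A common zero of the $\ell_n$.* Fix $\theta^\circ\in S$. The set $K=\{w_0\}\times\prod_{j\ge1}[0,r_j]$ is convex and compact in $\ell^1$. Define $T(y)_0=w_0$ and
$$T(y)_n=y_n+Z_n^{-1}\Lambda_n([\theta^\circ;y])\qquad(n\ge1).$$
By (10) and (18), $T$ maps $K$ into $K$. It is coordinatewise continuous, hence continuous on $K$. Schauder's theorem gives a fixed point $y^\circ$. Then $x^\circ=[\theta^\circ;y^\circ]$ lies in $\mathbb X$, and $\ell_n(x^\circ)=0$ for all $n$.

• *The regression instance.* Given integers $0=k_0<k_1<\cdots$, put $\lambda_n=\big(\sum_{k_n\le k<k_{n+1}}\alpha_k\big)^{-1}$. For $k_n\le k<k_{n+1}$, let $x_k$ be the point of $\Gamma_n$ with parameter $\lambda_n\sum_{k_n\le j<k}\alpha_j$.

Since $\sum_k\alpha_k=\infty$, we can select the $k_n$ successively so that $\sum_n\lambda_n\|q_n\|\le\varepsilon$ and
$$\lambda_{n+1}\sup_{\mathbb X}|\ell_{n+1}|<\lambda_n\min\Big\{\frac{\rho_n}2,\ \min_{k<k_{n+1}}|\ell_n(x_k)|\Big\}.$$
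Let $e_n=\lambda_n\ell_n-\lambda_{n+1}\ell_{n+1}$. By (8),
$$e_n(x_k)<0\ \text{ for }k<k_{n+1},\qquad e_n(x_k)>0\ \text{ for }k\ge k_{n+1}. \tag{20}$$
For $k_{n+1}\le k<k_{n+2}$, this uses $\ell_n(x_k)\ge0>\ell_{n+1}(x_k)$. Define
$$f=\tfrac12|\lambda_0\ell_0-2\varepsilon|+\tfrac12\sum_{n\ge0}|e_n|. \tag{21}$$
Since $\ell_n(x)=\langle q_n,x-x^\circ\rangle$, this is an instance (5) with $L\le\varepsilon$. Only its first residual is nonzero at $x^\circ$.

On $\mathbb X$ we have $\lambda_0\ell_0<2\varepsilon$. Together with (20), this shows that no residual vanishes at $x_k$. So $f$ is differentiable there, by dominated convergence. For $k_n\le k<k_{n+1}$, the gradient telescopes:
$$\nabla f(x_k)=-\tfrac12\lambda_0q_0+\tfrac12(\lambda_0q_0-\lambda_nq_n)-\tfrac12\lambda_nq_n=-\lambda_nq_n.$$
Thus $\phi'(x_{k+1}^i)=\phi'(x_k^i)-\alpha_k[\nabla f(x_k)]^i$ for every $i$. Since $x_{k+1}\in\mathbb X$, the points $x_k$ are the iterates of (2).

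• *Deduction of (a)–(c).* On $\mathbb X$, (21) reads $f=\varepsilon+\sum_n\max\{-e_n,0\}$. So $x^\circ$ is a minimizer, which proves (a). By (20), every cluster point is a minimizer too.

Every $p_l$ is an iterate, and $\|x-W(\theta_l)\|_1\le C\delta_l$ on $\Gamma_l$. The iterates are therefore relatively compact in $\ell^1$, with cluster set $W(S)$. This proves (b).

The cluster points and $x^\circ$ have the form $u=[\theta;y]$ with $y\in K$. By (6) and (11), $d(w_0,a_0)\le E+\eta_0$ and $d(y_j,a_j)\le\eta_j$ for $j\ge1$. Hence $D(u,x_0)\le D(\theta,z)+E+O(\delta^2)$, which proves (c).

• *The update (3).* Here $x^\circ$ and all $p_n$ have mass one. Replace each point $x$ of each arc by $\hat x=x/s$, where $s\in(0,1]$ is its mass. Since $\langle q_n,p_{n+1}\rangle=D(p_{n+1},p_n)$,
$$s\,\ell_n(\hat x)=\ell_n(x)+(1-s)D(p_{n+1},p_n).$$
The last term lies in $[0,1]$ by (17). So the first, third and fourth inequalities of (8) persist, with $-1$ in place of $-2$. The second persists because the derivative of $\ell_n$ along the normalized arc $\Gamma_n$ is the variance of $q_n$ under $\hat x$, which is positive.

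The update (3) with gradient $-\lambda_nq_n$ moves along this normalized arc, and $s\to1$ uniformly on $\Gamma_l$ as $l\to\infty$. The two preceding steps now apply unchanged. This completes the proof of Theorem 1. ∎

**Remark 1.** For square-summable step sizes, the constant $E_S$ in (c) cannot be lowered. Consider any run satisfying (b). For cluster points $u$ and $v$, (4) and Fatou's lemma give
$$D(Pu,Pv)\le D(u,v)\le D(u,x_0)+\frac{L^2}{2\mu}\sum_k\alpha_k^2.$$
So some cluster point has $D(u,x_0)\ge D(Pu,z)+E_S-\frac{L^2}{2\mu}\sum_k\alpha_k^2$. This matches (c) as $\varepsilon\to0$.

**Remark 2.** The construction also limits quantitative versions of the finite-dimensional theorem. Set $\lambda_n=0$ for $n\ge n_0$ in (21). The resulting instance involves finitely many coordinates, keeps $x^\circ$ as a minimizer, and has the same first $k_{n_0}$ iterates. Consequently, the number of times the first coordinate crosses a fixed interval has no dimension-free bound in terms of $L$, the step sizes and the initial divergence to a minimizer.

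## III. Distributed Mirror Descent

Now let $N$ agents minimize $f=\sum_{i=1}^Nf_i$ over $\mathbb X$, where each $f_i$ is convex and Lipschitz on $\ell^2$. As in [3], agent $i$ forms
$$v_{i,k}=\sum_{j=1}^NA_{ij}x_{j,k}$$
and obtains $x_{i,k+1}$ by applying the step (2) for $f_i$ at $v_{i,k}$. The case $N=1$ is centralized MD.

**Theorem 2.** *Suppose*

- *$\phi$ satisfies (1),*
- *the step sizes are positive, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$,*
- *$A$ is doubly stochastic, irreducible and aperiodic,*
- *$N=1$, or $t\mapsto d(s,t)$ is convex for every $s$.*

*Then the following are equivalent.*

*(i) $\phi$ is not steep.*

*(ii) For all such objectives and all starting points with positive coordinates, if some minimizer $u$ has $\sum_iD(u,x_{i,0})<\infty$, then the iterates of all agents converge weakly to a common minimizer.*

In the family $\phi''=t^{-\kappa}$, the convexity assumption holds for $\kappa\le1$, and (i) holds for $\kappa<1$. The Shannon entropy is thus the only member that meets the convexity assumption of [3] and loses convergence in infinite dimension. The negative direction below uses identical agents. The positive direction combines the argument of [3] with those of [4] and Opial [14].

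### A. Proof of Theorem 2

If $\phi$ is steep, give every agent the starting point and objective of Theorem 1, with $S$ not a singleton. All agents then produce the centralized iterates, so (ii) fails.

Suppose $\phi$ is not steep. Then $\phi'$ is bounded and continuous on $[0,1]$, and $D$ is finite on $\mathbb X\times\mathbb X$. Let $L$ be a common Lipschitz constant of the $f_i$.

• *A bound on the disagreement.* Let $\bar x_k$ be the average of the $x_{i,k}$, and put $\Delta_k=\max_i\|x_{i,k}-\bar x_k\|$. By the Perron–Frobenius theorem, $\|A^k-\frac1N\mathbf 1\mathbf 1^{\mathsf T}\|\le C\sigma^k$ for some $\sigma\in(0,1)$. By (4), $\|x_{i,k+1}-v_{i,k}\|\le\alpha_kL/\mu$. Unrolling the iteration gives
$$\Delta_k\le C'\sigma^k+C'\sum_{j<k}\sigma^{k-1-j}\alpha_j.$$
Young's convolution inequality yields $\sum_k\Delta_k^2<\infty$. Hence $\Delta_k\to0$ and $\sum_k\alpha_k\Delta_k<\infty$.

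• *Optimality of the cluster points.* Let $u$ be a minimizer and put $\beta_k=f(\bar x_k)-f(u)\geq 0$. Sum (4) over the agents, using convexity in the second argument and double stochasticity:
$$\sum_iD(u,x_{i,k+1})\le\sum_iD(u,x_{i,k})-\alpha_k\beta_k+NL\alpha_k\Delta_k+\frac{NL^2\alpha_k^2}{2\mu}.$$
So $\sum_iD(u,x_{i,k})$ converges and $\sum_k\alpha_k\beta_k<\infty$. In particular, $\liminf_k\beta_k=0$.

Moreover, $|\beta_{k+1}-\beta_k|\le B\alpha_k$ with $B=NL^2/\mu$. Each passage of $\beta_k$ from above $2\epsilon$ to below $\epsilon$ thus adds at least $\epsilon^2/B$ to $\sum_k\alpha_k\beta_k$. Hence $\beta_k\to0$. By weak lower semicontinuity, every weak cluster point of $\bar x_k$ is a minimizer.

• *Uniqueness of the cluster point.* Let $u$ and $v$ be weak cluster points. Since $u-v\in\ell^1$ and $\phi'$ is bounded, the function
$$x\mapsto D(u,x)-D(v,x)=\sum_j[\phi(u^j)-\phi(v^j)]-\sum_j\phi'(x^j)(u^j-v^j)$$
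is continuous under coordinatewise convergence. Its sum over the points $x_{1,k},\dots,x_{N,k}$ converges as $k\to\infty$. Evaluating the limit along the two subsequences gives $-ND(v,u)=ND(u,v)$, so $u=v$. Weak compactness and $\Delta_k\to0$ now give (ii). ∎

## IV. Robust Regression Without Outliers

For exact linear data, the finite-dimensional limit of MD is known to be the Bregman projection of the starting point [15], which for the entropy is Csiszár's I-projection [16]. This persists on the infinite simplex. The proof uses the symmetry of $f$ about a minimizer, as does Bruck's strong convergence theorem for even functions [17].

**Theorem 3.** *Suppose*

- *$x_0$ is a probability vector with positive coordinates,*
- *$f$ is an instance (5), and $f(w)=0$ for some probability vector $w$ with $D(w,x_0)<\infty$, where $D$ is the relative entropy,*
- *the step sizes are positive, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

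*Then the iterates (3) converge in $\ell^1$ to the minimizer of $D(\cdot,x_0)$ among the probability vectors at which $f$ vanishes.*

Deleting the term $2\varepsilon$ from (21) changes one measurement and produces an instance covered by Theorem 3, with $w=x^\circ$. For these step sizes, that single measurement decides whether the entropic iterates converge.

### A. Proof of Theorem 3

Let $w$ be any vector as in the hypothesis. By (4), $D(w,x_k)$ converges and $\sum_k\alpha_kf(x_k)<\infty$. Put $t_k=\sum_{j<k}\alpha_j$. Since
$$\sum_{k\ge1}\alpha_k/t_k\ge\sum_{k\ge1}\log(t_{k+1}/t_k)=\infty,$$
we have $t_kf(x_k)\to0$ along some subsequence, which we fix.

The function $f(w+\cdot)$ is a seminorm. Every subgradient $g$ of $f$ therefore satisfies $|\langle g,x-w\rangle|\le f(x)$ for all $x$. From (3),
$$\big|D(w,x_0)-D(w,x_k)-D(x_k,x_0)\big|=\Big|\sum_{j<k}\alpha_j\langle\nabla f(x_j),x_k-w\rangle\Big|\le t_kf(x_k). \tag{22}$$
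So $D(x_k,x_0)$ is bounded along the subsequence.

For any index set $J$, the masses satisfy $x_k(J)\log(1/x_0(J))\le D(x_k,x_0)+\log2$. The subsequence is therefore tight, and a further subsequence converges in $\ell^1$ to a probability vector $w^*$ with $f(w^*)=0$. Along it, Fatou's lemma and (22) give
$$D(w^*,x_0)\le\liminf D(x_k,x_0)= D(w,x_0)-\lim_kD(w,x_k).$$
Since $w$ was arbitrary, $w^*$ is the stated minimizer. Taking $w=w^*$ gives $D(w^*,x_k)\to0$ along the whole sequence, and Pinsker's inequality concludes the proof. ∎

## V. Conclusion

For the separable kernels (1), the convergence theorems of [3] extend to the infinite simplex, with weak convergence, exactly when the kernel is not steep. For steep kernels, including the entropy, one outlier in a robust regression can prevent even a single coordinate from converging, for any given non-summable positive step sizes. Our instances are nonsmooth and depend on the step sizes and the starting point. We have not determined whether a single smooth objective can defeat all admissible step sizes.
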